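\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\DA}{\mathcal{D}(A)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\iip}[2]{\langle\!\langle #1,#2\rangle\!\rangle}

\begin{document}

\title{The Sharp Logarithmic Weight in Supremum Costs for the Stochastic Navier-Stokes Equation in 2D under One-Sided Bounds on the Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
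\maketitle

\begin{abstract}
We study the cost $J(\phi)=\E\sup_{t\le T}\varphi(\|u_\phi(t)\|_V)$ for the 2D stochastic Navier-Stokes equation in a smooth bounded domain, with no-slip boundary condition, Lipschitz noise and data in $L^4(\Omega;H)\cap L^2(\Omega;V)$. U\u{g}urlu proved that $J$ is continuous on uniformly bounded families of linear feedbacks when $\varphi(x)=\log(1+x)^{1-\epsilon}$. We require a uniform bound only from above, on the quadratic forms of the feedbacks in $H$ and $V$. In this larger class, among continuous nondecreasing weights of at most quadratic growth, continuity holds for all data if and only if $\varphi(x)=O(\log^4x)$. The counterexamples use feedbacks of large gain that dissipate both energy and enstrophy, yet let the enstrophy grow exponentially in the Reynolds number. For uniformly bounded families, we show that $\log^4(1+x)$ is allowed and $x^2$ is not. We do not settle the weights in between for such families.
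\end{abstract}

\section{Introduction}

This paper concerns the controlled stochastic Navier-Stokes equation (SNSE)
\begin{align}\label{snse}
du_\phi+(u_\phi\cdot\nabla u_\phi+\nabla p-\nu\Delta u_\phi)\,dt&=\phi(t)u_\phi\,dt+g(t,u_\phi)\,d\mathcal W,\nonumber\\
\nabla\cdot u_\phi&=0,\\
u_\phi(0)&=u_0\nonumber
\end{align}
in a smooth bounded connected domain $\cO\subset\R^2$, with $u_\phi=0$ on $\partial\cO$. The unknowns are the velocity $u_\phi$ and the pressure $p$. The viscosity is $\nu>0$, the control $\phi(t)$ is a linear operator acting on the state, and $\mathcal W$ is a cylindrical Brownian motion. We ask how heavily a cost functional may weigh the peak of the enstrophy $\|u_\phi\|_V^2$ and still be continuous in $\phi$.

Optimal feedbacks for costs integrated in time were obtained by Lisei \cite{L02}. Strong pathwise solutions in bounded domains are due to Glatt-Holtz and Ziane \cite{GZ09}. Moments of their enstrophy are hard to estimate, because the wall produces vorticity. Kukavica and Vicol \cite{KV} bounded the mean of the double logarithm of the peak enstrophy. Kukavica, U\u{g}urlu and Ziane \cite{KUZ} bounded the mean of its logarithm for $u_0\in L^4(\Omega;H)\cap L^2(\Omega;V)$. From this, U\u{g}urlu \cite{U15} deduced the continuity of supremum costs with the weight $\log(1+x)^{1-\epsilon}$. The logarithm reflects the classical deterministic growth bound $\exp(C\|u_0\|_H^4)$, see \cite{CF88}. For smoother data, differentiation in time lowers the power in this bound to two \cite{L69}. In the other direction, Protas and Sliwiak \cite{PS16} investigated extreme growth of enstrophy in bounded domains, and Gazzola \cite{G26} obtained blow-up with singular external forces. We know of no published result showing that a logarithmic weight is needed.

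The energy and enstrophy balances see the feedback only through its quadratic forms in $H$ and $V$, and only upper bounds on these forms matter. We therefore work with families of feedbacks for which these upper bounds are uniform. In this class we find the exact limit of the theorem of \cite{U15}. Among weights of at most quadratic growth, it extends precisely to $\varphi(x)=O(\log^4x)$. For data bounded in $V$, it extends precisely to the weights with $\log(1+\varphi(x))=o((\log\log x)^2)$. In particular, every power $x^p$ with $0<p\le2$ fails in this class, even for smooth deterministic data.

The main step is a deterministic example. In every smooth bounded domain, a feedback that removes both energy and enstrophy can take a datum of size $R$ to a state whose $V$-norm is at least $cRe^{cR/\nu}$. On the torus no such feedback can increase the enstrophy at all. We also prove a matching upper bound, exponential in the first power of $\|u_0\|_H$, which applies to the uncontrolled equation as well.

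Each feedback in our examples is bounded and smooth in time, but the bounds are not uniform along the sequence, whereas \cite{U15} assumes that they are. For uniformly bounded families our positive results hold, and we show separately that $x^2$ fails for random data. We do not decide the weights in between. The examples show that a further improvement there must use more than the one-sided bounds. In this respect they are a barrier in the spirit of Tao \cite{T16}.

Section 2 fixes the setting. Section 3 contains the main result and its proof. Section 4 constructs the velocity fields near the wall that are used in the examples.

\section{Functional Setting}

\subsection{Deterministic Framework}
Let $\cV$ be the space of smooth divergence-free fields with compact support in $\cO$. Its closures in $L^2$ and $H^1$ are $H$ and $V$, with inner products $\ip uv=\int u\cdot v$ and $\iip uv=\int\nabla u:\nabla v$. Let $P_H$ be the Leray projector, $A=-P_H\Delta$ the Stokes operator, and $B(u,v)=P_H(u\cdot\nabla v)$. We write $P_N$ for the projection onto the span $H_N$ of the first $N$ eigenfunctions of $A$. We use the identity $\ip{B(u,v)}v=0$ and the standard inequalities (see \cite{CF88})
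\begin{equation}\label{sob}
\|u\|_{L^4}^2\le C\|u\|_H\|u\|_V,\quad
\|u\|_{L^\infty}^2\le C\|u\|_H\|Au\|_H,\quad
\|\nabla u\|_{L^4}^2\le C\|u\|_V\|Au\|_H .
\end{equation}
Define
\begin{equation}
F_\lambda=(1+\lambda)A(A+\lambda)^{-1}\quad(0\le\lambda<\infty),\qquad F_\infty=A .
\end{equation}
The forms $\ip{F_\lambda u}u$ run from the energy at $\lambda=0$ to the enstrophy at $\lambda=\infty$. For $0<\lambda<\infty$ they are multiples of Peetre's quadratic $K$-functional of the couple $(H,V)$. We have $\min(I,A)\le F_\lambda\le I+A$. For $u\in\DA$, the map $\lambda\mapsto F_\lambda u$ is continuous from $[0,\infty]$ to $H$.

\subsection{Stochastic Framework}
We work on a filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\},\Prob)$ satisfying the usual conditions. It carries a cylindrical Brownian motion $\mathcal W=(W_k)_{k\geq1}$ over a separable Hilbert space $\mathfrak U$. We assume that $\mathcal F_0$ has no atoms, so that the law of $u_0$ can be prescribed. The symbols $\E_0$ and $\Prob_0$ denote conditioning on $\mathcal F_0$. The time $T>0$ is fixed.

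\subsection{Conditions on the Noise}
For both $X=H$ and $X=V$, the map $g$ is continuous from $[0,T]\times X$ to the Hilbert-Schmidt operators $L_2(\mathfrak U,X)$, and
\begin{equation}
\|g(t,x)\|_{L_2(\mathfrak U,X)}\le K_g(1+\|x\|_X),\qquad
\|g(t,x)-g(t,y)\|_{L_2(\mathfrak U,X)}\le K_g\|x-y\|_X .
\end{equation}

\subsection{Controls and Notion of Solution}
\begin{definition}
Let $K\ge0$. An operator $\Phi\in\cL(H)\cap\cL(V)$ is $K$-dissipative if
\begin{equation}\label{onesided}
\ip{\Phi x}x\le K\|x\|_H^2\quad\text{and}\quad\iip{\Phi x}x\le K\|x\|_V^2\qquad\text{for all }x\in V .
\end{equation}
It is dissipative if this holds with $K=0$. A feedback is an adapted process $\phi$ with values in $\cL(H)\cap\cL(V)$ that is bounded and Lipschitz in time in both operator norms, with deterministic constants that may depend on $\phi$. The set of feedbacks with $K$-dissipative values is $\cU_K$.
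\end{definition}

A family whose constants are uniform, as in \cite{U15}, lies in some $\cU_K$.

Throughout, $u_0\in L^4(\Omega;H)\cap L^2(\Omega;V)$ is $\mathcal F_0$-measurable. For every feedback there is a unique adapted process $u_\phi$, with paths in $C([0,T];V)\cap L^2(0,T;\DA)$, such that
\begin{equation}\label{eq}
du_\phi+\big(\nu Au_\phi+B(u_\phi,u_\phi)\big)dt=\phi u_\phi\,dt+g(t,u_\phi)\,d\mathcal W,\qquad u_\phi(0)=u_0 ;
\end{equation}
see \cite{GZ09,U15}. This is what we mean by the solution of \eqref{snse}.

\section{Main Result}

Let $L\colon[0,T]\times V\times H\to[0,\infty)$ be continuous, and Lipschitz in its last two arguments uniformly in time. A \emph{weight} is a continuous nondecreasing function $\varphi\colon[0,\infty)\to[0,\infty)$ with $\varphi(x)\le C(1+x^2)$. The cost functional is
\begin{equation}
J(\phi)=\E\sup_{t\in[0,T]}\varphi\big(L(t,u_\phi(t),\phi(t)u_\phi(t))\big).
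\end{equation}
As in \cite{U15}, feedbacks converge if
\begin{equation}\label{conv}
\sup_{t\in[0,T]}\|\phi_n(t)-\phi(t)\|_{\cL(V)}\to0\quad\text{a.s.}
\end{equation}

\begin{Remark}
The example proposed in \cite{U15} is the vorticity cost
\begin{equation}\label{vort}
L(t,u,f)=\|\nabla\times u\|_{L^2}=\|u\|_V .
\end{equation}
For this cost, a function $\varphi$ of more than quadratic growth can make $J$ infinite through the initial value alone. This is why such functions are excluded.
\end{Remark}

Our main result is the following.

\begin{Theorem}\label{main}
Let $\varphi$ be a weight, and consider the conditions, as $x\to\infty$,
\[
{\rm(A)}\quad\varphi(x)=O(\log^4x),\qquad\qquad
{\rm(B)}\quad\log(1+\varphi(x))=o\big((\log\log x)^2\big).
\]
\begin{enumerate}
\item Assume {\rm(A)}, or assume {\rm(B)} and $u_0\in L^\infty(\Omega;V)$. Let $\phi_n,\phi\in\cU_K$ satisfy \eqref{conv}. If $L$ depends on its last argument, assume also that the $\phi_n$ are uniformly bounded in $\cL(H)$. Then $J(\phi_n)\to J(\phi)<\infty$.
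\item Let $L$ be given by \eqref{vort}, and suppose that {\rm(A)} fails. Then, with $g=0$, there exist $u_0\in L^4(\Omega;V)$ and $\phi_n,\phi\in\cU_0$ satisfying \eqref{conv} such that
\begin{equation}\label{fail}
J(\phi)<\infty\qquad\text{and}\qquad J(\phi_n)\to\infty .
\end{equation}
\item Let $L$ be given by \eqref{vort}, and suppose that {\rm(B)} fails. Then there exist a deterministic $u_0\in\cV$, a noise $\sigma(t)u\,dW_1$ with $\sigma$ smooth, and $\phi_n,\phi\in\cU_0$ satisfying \eqref{conv} and \eqref{fail}.
\end{enumerate}
\end{Theorem}

Parts 2 and 3 make no claim of uniform bounds on the norms of $\phi_n$. The next statement, proved in Section 4, gives a weaker obstruction that needs no control at all.

\begin{Proposition}\label{square}
Let $\phi=0$ and $g=0$. There is a $\cV$-valued $u_0\in L^4(\Omega;H)\cap L^2(\Omega;V)$ with $\E\sup_{t\le T}\|u_\phi(t)\|_V^2=\infty$.
\end{Proposition}

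For this datum, the same expectation is finite for each Galerkin approximation. So mean-square convergence of these approximations in $C([0,T];V)$, a question raised in \cite{KUZ}, can fail under the hypotheses of that paper.

The examples in Theorem \ref{main} rest on the following lower bound.

\begin{Theorem}\label{lower}
Let $g=0$ and $u_*\in\DA\setminus\{0\}$. There are $c,C>0$, depending only on $\cO$ and $u_*$, with the following property. For all $R,\nu>0$ and every dissipative $\Phi_0$, there exist $t_R\le C/R$ and a smooth deterministic path $\phi$ of dissipative operators, equal to $\Phi_0$ outside a compact subset of $(0,t_R)$, such that
\begin{equation}\label{growth}
\|u_\phi(t_R)\|_V>cR\,e^{cR/\nu}
\end{equation}
for $u_0=Ru_*$, and for all $u_0\in V$ close enough to $Ru_*$ in $H$. If $\Phi_0=0$, then $\phi=P_N\phi P_N$ for some $N$.
\end{Theorem}

To prove it, we use the finite-dimensional case of a theorem of Ameur. See also \cite[Theorem 2.1]{A14}, and Section 2.6 there for real scalars.

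\begin{Theorem}[\cite{A03}]\label{ameur}
Let $x,y\in H_N$ satisfy $\ip{F_\lambda y}y\le\ip{F_\lambda x}x$ for all $\lambda\in(0,\infty)$. Then $y=Sx$ for a linear map $S\colon H_N\to H_N$ that is a contraction for both $\|\cdot\|_H$ and $\|\cdot\|_V$.
\end{Theorem}

It gives a criterion for a path to be followed by a dissipative feedback.

\begin{Lemma}\label{track}
Let $\bar u\colon[0,t_1]\to\DA$ be continuous and piecewise $C^1$, and put $f=\bar u'+\nu A\bar u+B(\bar u,\bar u)$. Suppose that, on each closed piece,
\begin{equation}\label{cone}
\ip{f(t)}{F_\lambda\bar u(t)}<0\qquad\text{for all }t\text{ and all }\lambda\in[0,\infty].
\end{equation}
Let $\eta>0$ and let $\Phi_0$ be dissipative. There is a smooth path $\phi$ of dissipative operators, equal to $\Phi_0$ near $0$ and $t_1$, such that the solution of \eqref{eq} with $g=0$ satisfies $\sup_t\|u_\phi-\bar u\|_H<\eta$ whenever $\|u_0-\bar u(0)\|_H$ is small enough. If $\Phi_0=0$, then $\phi=P_N\phi P_N$ for some $N$.
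\end{Lemma}

\begin{proof}
Fix $\epsilon>0$ and $t$. By compactness of $[0,\infty]$, the left side of \eqref{cone} is bounded above by a negative constant. Put $x=P_N\bar u(t)$ and $f_N=P_Nf(t)$. For large $N$ we have $\|f_N-f(t)\|_H<\epsilon$ and
\[
\sup_\lambda\ip{f_N}{F_\lambda x}=\sup_\lambda\ip{f_N}{F_\lambda\bar u(t)}<0 .
\]
The $F_\lambda$ are uniformly bounded on $H_N$. Hence Theorem \ref{ameur} applies to $y=x+hf_N$ for small $h>0$. The operator $\Phi_t=h^{-1}(S-I)P_N$ is dissipative, because $P_N$ is orthogonal in both $H$ and $V$. It satisfies $\Phi_t\bar u(t)=f_N$, so $\|\Phi_t\bar u-f\|_H<\epsilon$ near $t$.

Dissipative operators form a convex set. A finite partition of unity on each piece therefore gives a piecewise smooth dissipative path $\tilde\phi$ with $\|\tilde\phi\bar u-f\|_H<\epsilon$. Set $\phi=\theta\tilde\phi+(1-\theta)\Phi_0$, where the smooth cutoff $\theta\in[0,1]$ vanishes near the endpoints of the pieces. We can choose $\theta$ so that $\int_0^{t_1}\|\phi\bar u-f\|_H\,dt\le2\epsilon t_1$.

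Let $d=u_\phi-\bar u$. Since $\ip{\phi d}d\le0$,
\[
\frac12\frac d{dt}\|d\|_H^2+\nu\|d\|_V^2\le C\|d\|_H\|d\|_V\|\bar u\|_V+\|\phi\bar u-f\|_H\|d\|_H .
\]
Thus $\|d\|_H\le(\|d(0)\|_H+2\epsilon t_1)\exp(C\nu^{-1}\int_0^{t_1}\|\bar u\|_V^2\,dt)$. The exponential does not depend on $\phi$, so it suffices to take $\epsilon$ small.
\end{proof}

We also need a family of fields that shrinks to a point of the wall. The next lemma, proved in Section 4, provides it. It has no analogue on the torus.

\begin{Lemma}\label{family}
There exist $s_0,\kappa,\beta,c>0$ and a smooth curve $Q_s\in\DA$, $s\ge s_0$, all depending only on $\cO$, such that $\|Q_s\|_H=1$, $\|Q_s\|_V\ge ce^s$, and, for all $\lambda\in[0,\infty]$,
\begin{align}
\ip{\kappa e^{2s}\partial_sQ_s+B(Q_s,Q_s)}{F_\lambda Q_s}&\le0,\label{fa}\\
\ip{AQ_s-\beta e^{2s}Q_s}{F_\lambda Q_s}&<0.\label{fb}
\end{align}
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{lower}]
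We build a path with two pieces that satisfies \eqref{cone}.

Take a smooth path $p\colon[0,1]\to\DA\setminus\{0\}$ from $u_*$ to $Q_{s_0}$. The quantity $\ip p{F_\lambda p}$ is bounded below by a positive constant, and $\ip{p'}{F_\lambda p}$ is bounded. So for a large constant $\beta_0$, the path $q(r)=e^{-\beta_0r}p(r)$ satisfies $\ip{q'}{F_\lambda q}\le-c_0<0$ for all $r$ and $\lambda$. Put $\bar u(t)=Rq(t/h)$ on $[0,h]$. Then
\[
\ip f{F_\lambda\bar u}\le R^2\big(-c_0/h+C(\nu+R)\big)<0
\]
if $h$ is a small multiple of $(\nu+R)^{-1}$. This piece ends at $a_0Q_{s_0}$, where $a_0=e^{-\beta_0}R$.

Continue with $\bar u=a(t)Q_{s(t)}$, where
\[
s'=\kappa ae^{2s},\qquad a'=-\beta\nu ae^{2s},\qquad(s,a)(h)=(s_0,a_0).
\]
Then
\[
f=a^2\big(\kappa e^{2s}\partial_sQ_s+B(Q_s,Q_s)\big)+\nu a\big(AQ_s-\beta e^{2s}Q_s\big),
\]
so \eqref{cone} follows from \eqref{fa} and \eqref{fb}. Along this piece $a=a_0-\beta\nu(s-s_0)/\kappa$. We stop at the time $t_R$ when $a=a_0/2$, that is, when $s=s_1:=s_0+\kappa a_0/(2\beta\nu)$. We get
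\[
t_R=h+\int_{s_0}^{s_1}\frac{e^{-2s}}{\kappa a}\,ds\le\frac CR,\qquad\|\bar u(t_R)\|_V\ge\frac{ca_0}2e^{s_1}.
\]
The $V$-norm is lower semicontinuous on $H$. Hence Lemma \ref{track}, with $\eta$ small, gives \eqref{growth}.
\end{proof}

We turn to the upper bound. The next lemma is a maximum principle for the $K$-functional. Arguments by first contact with a barrier were used for Fourier coefficients in \cite{MS99} and for moduli of continuity in \cite{KNV07}.

\begin{Lemma}\label{barrier}
Let $y,z\in C([0,T];V)\cap L^2(0,T;\DA)$ satisfy
\begin{equation}\label{yeq}
y'+\nu Ay+B(y+z,y+z)=\phi y,\qquad y(0)=0,
\end{equation}
where $\phi$ is a continuous path of $K$-dissipative operators. Put
\[
R=1+\sup_t\|y\|_H,\qquad Z=R+\sup_t\|z\|_V+\|Az\|_{L^2(0,T;H)} .
\]
Then $\sup_t\|y\|_V\le CZ^7e^{CR}$, where $C$ depends only on $\cO,\nu,K,T$.
\end{Lemma}

\begin{proof}
For $\lambda>0$ write $y=v+w$, where $v=\lambda(A+\lambda)^{-1}y$ and $w=\lambda^{-1}Av$. Set
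\[
k^2=\ip{A(A+\lambda)^{-1}y}y,\qquad E=\lambda^{-1}\|v\|_V^2 .
\]
The spectral theorem gives $k^2=\|w\|_H^2+E$, $-\lambda\partial_\lambda k^2=E$ and $\iip yw\ge\|w\|_V^2$. By \eqref{onesided},
\[
\ip{\phi y}w=\ip{\phi w}w+\lambda^{-1}\iip{\phi v}v\le Kk^2 .
\]
Testing \eqref{yeq} with $w$ therefore yields, for a.e.\ $t$,
\begin{equation}\label{kt}
\tfrac12\partial_tk^2\le-\nu\|w\|_V^2-\ip{B(y+z,y+z)}w+Kk^2 .
\end{equation}
The right side is continuous in $t$.

\emph{Step 1.} Let $\epsilon\in(0,1/8]$ be small, depending on $\cO,\nu,K$, and let $\lambda_0=(Z/\epsilon)^4$. We claim that
\begin{equation}\label{claim}
h:=(Rk)^{1/2}<\max\{R-\epsilon\log(\lambda/\lambda_0),\,8\epsilon\}\qquad\text{for }\lambda\ge\lambda_0,\ t\le T .
\end{equation}
This holds at $t=0$ and at $\lambda=\lambda_0$. It also holds for large $\lambda$, uniformly in $t$, since $k^2\le\|y\|_V^2/\lambda$. If it fails, there is a first time $t_0>0$ at which equality holds for some $\lambda>\lambda_0$. We work at this point.

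Comparing left derivatives in $\lambda$ gives $hE/(4k^2)=-\lambda\partial_\lambda h\le\epsilon$. Since $h\ge8\epsilon$, we get $E\le k^2/2\le\|w\|_H^2$. We also have $\|v\|_V^2=\lambda E$ and $\lambda\|w\|_H^2=\iip vw\le\|v\|_V\|w\|_V$. Hence
\[
\|v\|_V\le\frac E{\|w\|_H^2}\|w\|_V\le\frac{8\epsilon}h\|w\|_V\le\|w\|_V .
\]
It follows that $\|y\|_V\le2\|w\|_V$ and $\lambda\|w\|_H^2\le\|w\|_V^2$. By \eqref{sob},
\[
|\ip{B(y,y)}w|=|\ip{B(y,v)}w|\le\|y\|_{L^4}\|w\|_{L^4}\|v\|_V\le Ch\|w\|_V\|v\|_V\le C\epsilon\|w\|_V^2 .
\]
Next, $k\ge64\epsilon^2/Z$, so $\|w\|_V\ge(\lambda/2)^{1/2}k\ge Z$. Also $\|w\|_{L^4}\le C\lambda^{-1/4}\|w\|_V\le C\epsilon Z^{-1}\|w\|_V$. The terms of \eqref{kt} that contain $z$ are thus bounded by
\[
CZ(\|y\|_V+Z)\|w\|_{L^4}\le C\epsilon\|w\|_V^2 .
\]
Finally, $Kk^2\le2K\epsilon^4\|w\|_V^2$. For small $\epsilon$, the right side of \eqref{kt} is negative at $t_0$, and hence near $t_0$. This contradicts $k(\lambda,t)<k(\lambda,t_0)$ for $t<t_0$, and proves \eqref{claim}.

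\emph{Step 2.} Take $\lambda=\Lambda:=\lambda_0e^{R/\epsilon}$. By \eqref{claim}, $R\|w\|_H\le64\epsilon^2$ at all times. Since $\ip v{Ay}=\Lambda k^2$,
\[
R\|y\|_V^2=R\ip{v+w}{Ay}\le\Lambda Z^3+64\epsilon^2\|Ay\|_H .
\]
The $L^\infty$ estimate in \eqref{sob} and the bound $\|y\|_V^2\le Z\|Ay\|_H$ now give
\begin{align*}
\|B(y,y)\|_H+\|B(y,z)\|_H&\le C\epsilon\|Ay\|_H+C(\Lambda Z^3\|Ay\|_H)^{1/2},\\
\|B(z,y)\|_H+\|B(z,z)\|_H&\le CZ\|Az\|_H^{1/2}\|Ay\|_H^{1/2}+CZ\|Az\|_H .
\end{align*}
Test \eqref{yeq} with $Ay$, and use $\iip{\phi y}y\le KZ\|Ay\|_H$. For small $\epsilon$, Young's inequality gives $\frac d{dt}\|y\|_V^2\le C(\Lambda^2Z^6+Z^4\|Az\|_H^2)$. Hence $\|y\|_V\le C\Lambda Z^3$, which is the assertion.
\end{proof}

\begin{Theorem}\label{upper}
Let $Y=1+\|u_0\|_H+\log(1+\|u_0\|_V)$. There are $c,C>0$, depending only on $\cO,\nu,T,K,K_g$, such that for all $\phi\in\cU_K$ and $r\ge1$,
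\begin{equation}\label{tail}
\Prob_0\Big(\log\big(2+\sup_{t\le T}\|u_\phi\|_V\big)>rY\Big)\le Ce^{-c\log^2r}\quad\text{a.s.}
\end{equation}
In particular, $\sup_{\phi\in\cU_K}\E\sup_{t\le T}\log^4(1+\|u_\phi\|_V)<\infty$. If $g=0$, then
\begin{equation}\label{det}
\sup_{t\le T}\|u_\phi\|_V\le C(1+\|u_0\|_V)^7e^{C\|u_0\|_H}.
\end{equation}
\end{Theorem}

\begin{proof}
Write $u=u_\phi$, and let $z$ solve the linear equation
\[
dz+\nu Az\,dt=\phi z\,dt+g(t,u)\,d\mathcal W,\qquad z(0)=u_0 .
\]
Then $y=u-z$ solves \eqref{yeq} pathwise. Lemma \ref{barrier} gives $\log(2+\sup_t\|u\|_V)\le C(R+\log Z)$.

Let $\Theta=1+\|u\|_H^2+\|z\|_H^2$. By It\^o's formula and \eqref{onesided}, $\log\Theta(t)\le\log\Theta(0)+Ct+M_t$, where $M$ is a continuous martingale with $M_0=0$ and $\langle M\rangle_T\le C$. The exponential martingale inequality gives
\[
\Prob_0\big(R>r(1+\|u_0\|_H)\big)\le Ce^{-c\log^2r}.
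\]
The energy balance of $u$ gives $\E_0\int_0^T\|u\|_V^2\,dt\le C(1+\|u_0\|_H^2)$. Apply It\^o's formula to $\|z\|_V^2$, followed by \eqref{onesided} and the Burkholder-Davis-Gundy and Gronwall inequalities. We obtain $\E_0Z^2\le C(1+\|u_0\|_V)^2$, and so
\[
\Prob_0\big(\log Z>r+\log(1+\|u_0\|_V)\big)\le Ce^{-2r}.
\]
These two tail bounds imply \eqref{tail}. The moment bound follows because $Y\in L^4(\Omega)$. If $g=0$, the same estimates give $R\le C(1+\|u_0\|_H)$ and $Z\le C(1+\|u_0\|_V)$, which proves \eqref{det}.
\end{proof}

The last lemma adapts the stopping argument of \cite{U15} to one-sided bounds.

\begin{Lemma}\label{prob}
If $\phi_n,\phi\in\cU_K$ satisfy \eqref{conv}, then $\sup_{t\le T}\|u_{\phi_n}-u_\phi\|_V\to0$ in probability.
\end{Lemma}

\begin{proof}
Put $d=u_{\phi_n}-u_\phi$ and $\rho_n(t)=\int_0^t\|(\phi_n-\phi)u_\phi\|_V^2\,ds$. Then $\rho_n(T)\to0$ a.s. Let $\tau$ be the first time at which $\|u_\phi\|_V+\|u_{\phi_n}\|_V\ge m$ or $\rho_n\ge\eta$, with $\tau=T$ if there is none. Before $\tau$,
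\begin{align*}
|\ip{B(u_{\phi_n},d)+B(d,u_\phi)}{Ad}|&\le Cm\|d\|_V^{1/2}\|Ad\|_H^{3/2}\le\nu\|Ad\|_H^2+C_m\|d\|_V^2,\\
\iip{\phi_nu_{\phi_n}-\phi u_\phi}d&\le(K+1)\|d\|_V^2+\rho_n' .
\end{align*}
It\^o's formula and the Burkholder-Davis-Gundy and Gronwall inequalities give $\E\sup_{t\le\tau}\|d\|_V^2\le C_m\eta$. Hence
\[
\Prob\big(\sup_t\|d\|_V>\delta\big)\le\frac{C_m\eta}{\delta^2}+\Prob(\rho_n(T)\ge\eta)+\Prob\big(\sup_t(\|u_\phi\|_V+\|u_{\phi_n}\|_V)\ge m\big).
\]
Let $n\to\infty$, then $\eta\to0$, and then $m\to\infty$. The last term tends to zero uniformly in $n$ by Theorem \ref{upper}.
\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem \ref{main}]
1. Let $L_n$ be the supremum in time of $L(t,u_{\phi_n},\phi_nu_{\phi_n})$, so that $J(\phi_n)=\E\varphi(L_n)$. By Lemma \ref{prob}, $L_n$ converges in probability to the corresponding quantity for $\phi$. Moreover, $L_n\le Ce^{X_n}$, where $X_n=\log(2+\sup_t\|u_{\phi_n}\|_V)$. It remains to check that $\varphi(Ce^{X_n})$ is uniformly integrable.

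Under (A) this variable is at most $CX_n^4$. By \eqref{tail}, $\E_0X_n^p\le C_pY^p$ for every $p\geq1$. Therefore
\[
\E[X_n^4;X_n>m]\le C\,\E[Y^4;Y>r]+Cr^8m^{-4}.
\]
Let $m\to\infty$ and then $r\to\infty$.

Under (B) we have $\varphi(Ce^{X_n})^2\le C_\eta\exp(\eta\log^2(2+X_n))$ for every $\eta>0$. If $Y$ is bounded and $\eta$ is small, \eqref{tail} bounds the mean of the right side uniformly in $n$.

2 and 3. Let $u_*=\nabla^\perp\psi_*\ne0$, where $\psi_*$ is smooth, radial about a point of $\cO$, and supported in a small disc around it. Then $B(u_*,u_*)=0$ and $Au_*\in\cV$. For large $\gamma$, the operator
\[
\Phi_0x=\nu\|u_*\|_H^{-2}\ip x{u_*}Au_*-\gamma x
\]
is dissipative. Take $\phi\equiv\Phi_0$, $u_0=\alpha_0u_*$ and the noise $\sigma(t)u\,dW_1$, where $\sigma$ is smooth and vanishes on $[T/2,T]$. The solution is $u_\phi=\alpha_tu_*$, with
\[
d\alpha=-\gamma\alpha\,dt+\sigma\alpha\,dW_1 .
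\]
So $J(\phi)<\infty$ whenever $\alpha_0\in L^2(\Omega)$.

Let $R$ be large, and put $c'=c/\nu$, with $c$ from Theorem \ref{lower}. By that theorem and the compactness of $[R,2R]$, there are finitely many smooth dissipative paths on $[T/2,T]$, equal to $\Phi_0$ near $T/2$, with the following property. For each $r\in[R,2R]$, one of them drives the state $ru_*$ to a $V$-norm above $e^{c'R}$. The choice can be made measurable in $r$.

Define $\phi^R$ to be this path, with $r=\alpha_{T/2}$, when $t\ge T/2$ and $R\le\alpha_{T/2}<2R$. Otherwise let $\phi^R=\Phi_0$. Then $\phi^R\in\cU_0$ and
\begin{equation}\label{Jlow}
J(\phi^R)\ge\Prob(R\le\alpha_{T/2}<2R)\,\varphi(e^{c'R}).
\end{equation}
We take $\phi_n=\phi^{R_n}$ with $R_{n+1}\ge2R_n$. The events in \eqref{Jlow} are then disjoint. So at each sample point $\phi_n=\phi$ for all but at most one $n$, and \eqref{conv} holds.

If (A) fails, choose $R_n\geq1$ with $\varphi(e^{c'R_n})\ge4^nR_n^4$. Take $\sigma=0$. Let $\alpha_0=e^{\gamma T/2}R_n$ with probability $2^{-n}R_n^{-4}$ for each $n\geq1$, and let $\alpha_0=0$ otherwise. Then $\alpha_0\in L^4(\Omega)$ and $J(\phi_n)\ge2^n$.

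If (B) fails, choose $\delta>0$ and $R_n$ with $\varphi(e^{c'R_n})\ge\exp(\delta\log^2R_n)$. Take $\alpha_0=1$ and $\int_0^T\sigma^2dt=1/\delta$. Then $\log\alpha_{T/2}$ is Gaussian with variance $1/\delta$. The probability in \eqref{Jlow} is $\exp(-(\delta/2+o(1))\log^2R_n)$, and again $J(\phi_n)\to\infty$.
\end{proof}

Applying part 1 to a minimizing sequence extends the existence result of \cite{U15}.

\begin{Corollary}
Assume {\rm(A)}, or assume {\rm(B)} and $u_0\in L^\infty(\Omega;V)$. Let $\cU\subset\cU_K$ be nonempty and sequentially compact for \eqref{conv}. If $L$ depends on its last argument, assume that $\cU$ is uniformly bounded in $\cL(H)$. Then $J$ attains its minimum on $\cU$.
\end{Corollary}

\section{Appendix}

We prove Lemma \ref{family} and Proposition \ref{square}. Let $\Pi=\{x_2>0\}$. After a rigid motion, $\cO$ coincides near the origin with $\{x_2>\Gamma(x_1)\}$, where $\Gamma(0)=\Gamma'(0)=0$.

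Let $D$ be the plane, a half-plane, or a dilate of $\cO$. We write $\cV_D,H_D,V_D,P_D,A_D$ for the objects of Section 2 on $D$, and extend fields by zero. We use two standard facts (see \cite{S01}). For the plane and half-planes, $H_D$ and $V_D$ consist of the divergence-free fields in $L^2(\R^2)$ and $H^1(\R^2)$ that vanish outside $D$. Also, the last inequality of \eqref{sob} holds on each $D$. It is scale invariant, so one constant serves for all $D$.

A \emph{profile} in $D$ is a field $U=\nabla^\perp\psi$, where $\psi\in C_c^\infty(\overline D)$ and both $\psi$ and $\nabla\psi$ vanish on $\partial D$. It lies in the domain of $A_D$. Put $b=P_D(U\cdot\nabla U)$. For $\xi>0$, let
\[
n_\mu(\xi)=\frac{(1+\mu)(1-\xi)}{\xi+\mu}=\frac{(1+\mu)^2}{\xi+\mu}-(1+\mu)\quad(0\le\mu<\infty),\qquad n_\infty(\xi)=1-\xi .
\]
Then $|n_\mu(\xi)|\le\max(\xi,1/\xi)$, and $n_\mu$ is strictly convex for $\mu<\infty$. We define the \emph{flux} of $U$ by
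\[
G_U(\mu)=\ip b{n_\mu(A_D)U},\qquad\mu\in[0,\infty],
\]
understood as the integral of $n_\mu$ against the spectral measure of the pair $(b,U)$.

This integral converges. Indeed, let $\zeta$ lie in the spectral subspace of $[0,\delta]$, with $\delta<1$. Then $\|\nabla\zeta\|_{L^4}\le C\delta^{3/4}\|\zeta\|_{L^2}$, and integration by parts gives
\[
|\ip U\zeta|+|\ip b\zeta|\le C\big(\|\psi\|_{L^{4/3}}+\|U\|_{L^{8/3}}^2\big)\delta^{3/4}\|\zeta\|_{L^2}.
\]
So the spectral measure has variation at most $C\delta^{3/2}$ on $[0,\delta]$. Let $\chi\in C_c(0,\infty)$ take values in $[0,1]$ and equal $1$ on $[\delta,1/\delta]$. Summing over dyadic intervals below $\delta$, we get
\begin{equation}\label{cut}
\big|G_U(\mu)-\ip b{(\chi n_\mu)(A_D)U}\big|\le C\delta^{1/2}+\|(1-\chi)(A_D)b\|_{L^2}\|A_DU\|_{L^2}.
\end{equation}
The right side is independent of $\mu$ and tends to zero with $\delta$. The map $\mu\mapsto\chi n_\mu$ is continuous on $[0,\infty]$ in the supremum norm. Hence $G_U\in C[0,\infty]$. Estimate \eqref{cut} also holds when $b$ and $U$ come from two different profiles.

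\begin{Lemma}\label{domain}
Let $D$ be $\Pi$ or $\R^2$, and let $D_j$ be domains as above. Suppose that each compact subset of $D$ lies in $D_j$, and each compact subset of $\R^2\setminus\overline D$ misses $D_j$, for large $j$. Let $U_j=\nabla^\perp\psi_j$ and $U=\nabla^\perp\psi$ be profiles in $D_j$ and $D$. Assume that the $\psi_j$ are supported in a fixed ball, are bounded in $C^3(\overline{D_j})$, and converge to $\psi$ in $C^2_{\rm loc}(D)$. Then $G_{U_j}\to G_U$ uniformly on $[0,\infty]$.
\end{Lemma}

\begin{proof}
Let $f\in L^2(\R^2)$. Any weak limit of $P_{D_j}f$ lies in $H_D$ and has the same products as $f$ with elements of $\cV_D$. So $P_{D_j}f\rightharpoonup P_Df$. The convergence is strong, since $\|P_{D_j}f\|^2_{L^2}=\ip{P_{D_j}f}f$.

The same argument applies to the orthogonal projections of $H^1(\R^2)$ onto $V_{D_j}$. These send $(1-\Delta)^{-1}f$ to $(1+A_{D_j})^{-1}P_{D_j}f$, so the resolvents converge strongly. By the Weierstrass theorem, $m(A_{D_j})P_{D_j}\to m(A_D)P_D$ strongly for each $m\in C_c(0,\infty)$.

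By dominated convergence, $U_j\to U$ and $U_j\cdot\nabla U_j\to U\cdot\nabla U$ in $L^2$, so $b_j\to b$. Also, $\|A_{D_j}U_j\|_{L^2}$ is bounded. For fixed $\delta$, the truncated flux in \eqref{cut} therefore converges. It does so uniformly in $\mu$, because the functions $\chi n_\mu$ form a compact set. The upper limit of the error in \eqref{cut} is at most $C\delta^{1/2}+C\|(1-\chi)(A_D)b\|_{L^2}$. Let $\delta\to0$.
\end{proof}

The next lemma gives a profile along which the nonlinearity increases every form $\ip{F_\lambda u}u$ with $\lambda>0$. One part of it produces enstrophy at the wall. The other is an interior triad that moves energy into its middle wavenumber, the reverse of the transfer described by Fj\o rtoft \cite{F53}.

\begin{Lemma}\label{profile}
There is a profile $U$ in $\Pi$ with $G_U>0$ on $[0,\infty]$.
\end{Lemma}

\begin{proof}
Let $\mathcal G$ be the closure in $C[0,\infty]$ of the set of fluxes of profiles in $\Pi$. It suffices to find a strictly positive function in $\mathcal G$.

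\emph{Step 1: $\mathcal G$ is a linear space.} We have $G_{aU}=a^3G_U$ for $a\in\R$. Let $U,U'$ be profiles, and let $\tau_j$ be translation by $(j,0)$. For large $j$, the fields $U$ and $\tau_jU'$ have disjoint supports, so
\[
G_{U+\tau_jU'}(\mu)=G_U(\mu)+G_{U'}(\mu)+\ip b{n_\mu(A_\Pi)\tau_jU'}+\ip{\tau_jb'}{n_\mu(A_\Pi)U}.
\]
The operators $\tau_j$ commute with $A_\Pi$ and tend weakly to zero. So the truncated cross terms tend to zero uniformly in $\mu$, while the errors in \eqref{cut} do not depend on $j$. Hence $G_U+G_{U'}\in\mathcal G$.

\emph{Step 2: some $G_1\in\mathcal G$ has $G_1(\infty)>0$.} Note that $G_U(\infty)=-\ip b{A_\Pi U}$. Take a profile $U'=\nabla^\perp\psi'$ for which $\Delta\psi'$ does not vanish identically on $\partial\Pi$. Let $h$ be the Poisson extension of this boundary value. The field $\nabla^\perp h$ is square integrable and curl free, so it is orthogonal to $H_\Pi$. The field $\nabla^\perp(h-\Delta\psi')$ belongs to $H_\Pi$. Therefore
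\[
A_\Pi U'=\nabla^\perp(h-\Delta\psi').
\]
The matrix $\nabla\nabla^\perp h$ is symmetric and trace free. It cannot vanish on an open set, since $h$ is analytic, nonzero and decays at infinity. Thus there are a disc in $\Pi$, disjoint from the support of $\psi'$, and a unit vector $k$ such that $k^\perp\cdot(\nabla\nabla^\perp h)k^\perp>0$ on this disc.

Let $\theta\ne0$ be smooth and supported in the disc, and put $U=\nabla^\perp(\epsilon\theta\sin(k\cdot x/\epsilon))$. As $\epsilon\to0$,
\[
-\ip b{A_\Pi U'}=\int U\otimes U:\nabla\nabla^\perp h\ \longrightarrow\ \frac12\int\theta^2\,k^\perp\cdot(\nabla\nabla^\perp h)k^\perp>0 .
\]
The left side is the coefficient of $a$ in the polynomial $G_{U+aU'}(\infty)$. For small $\epsilon$ this polynomial is therefore nonzero at some $a$. Changing the sign of the profile if necessary gives $G_1$.

\emph{Step 3: some $G_2\in\mathcal G$ is positive on $[0,\infty)$.} Apply Lemma \ref{domain} with $D_j=\{x_2>-j\}$. It shows that $\mathcal G$ contains the flux of every profile in $\R^2$. For such a profile, Plancherel's theorem gives
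\[
G_U(\mu)=-\int(\nabla^\perp\psi\cdot\nabla\Delta\psi)\,n_\mu(-\Delta)\psi
=c\iint(p\times q)\,|q|^2\,n_\mu(|r|^2)\,\hat\psi(p)\hat\psi(q)\hat\psi(r)\,dp\,dq ,
\]
where $r=-p-q$ and $c\neq0$ is a real constant. Since $|p\times q|\le|q||r|$, the last integral is a continuous map from the Schwartz space to $C[0,\infty]$. It therefore belongs to $\mathcal G$ for every real Schwartz function $\psi$.

Symmetrizing in $p,q,r$ replaces the kernel by one sixth of
\[
S_\mu(p,q,r)=(p\times q)\det\begin{pmatrix}1&1&1\\|p|^2&|q|^2&|r|^2\\n_\mu(|p|^2)&n_\mu(|q|^2)&n_\mu(|r|^2)\end{pmatrix}.
\]
This function is invariant under permutations and under $(p,q,r)\mapsto-(p,q,r)$. By strict convexity, it is positive when $\mu<\infty$, $p\times q>0$ and $|p|<|q|<|r|$.

Let $p_0=(3,0)$, $q_0=(0,4)$ and $r_0=(-3,-4)$. Take $\hat\psi\ge0$ smooth and even, positive at $\pm p_0,\pm q_0,\pm r_0$, and supported very close to these six points. Only triples near permutations of $\pm(p_0,q_0,r_0)$ contribute. The integral is thus positive for every $\mu<\infty$, which gives $G_2$.

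Finally, $G_1>0$ on some interval $[\mu_1,\infty]$, and $G_2\geq0$ there. On $[0,\mu_1]$, the function $G_2$ has a positive minimum. So $G_1+MG_2>0$ on $[0,\infty]$ for large $M$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{family}]
Let $U=\nabla^\perp\psi$ be given by Lemma \ref{profile}, and write $\ell=e^{-s}$. For $\theta\in C_c^\infty(\overline\Pi)$ and small $\ell$, define on $\cO$
\[
\theta^\ell(x)=\theta\big(x_1/\ell,\,(x_2-\Gamma(x_1))/\ell\big)
\]
near the origin, and $\theta^\ell=0$ elsewhere. Set
\[
Q=Q_s=\nabla^\perp\psi^\ell/\|\nabla^\perp\psi^\ell\|_H,\qquad A_\ell=\ell^2A .
\]
The denominator tends to $\|U\|_{L^2}$ as $\ell\to0$, and $\partial_s\psi^\ell=(x\cdot\nabla\psi)^\ell$. So both $Q$ and $\partial_sQ$ have the form $\nabla^\perp\theta^\ell$, where $\theta$ is a combination of $\psi$ and $x\cdot\nabla\psi$ with bounded coefficients. Such a $\theta$ vanishes on $\partial\Pi$ together with its gradient. Integration by parts gives $\|A^{-1/2}\nabla^\perp\theta^\ell\|_H\le\|\theta^\ell\|_{L^2}\le C\ell$. Together with direct differentiation, this gives
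\begin{equation}\label{bounds}
\|A_\ell^{\pm1/2}Q\|_H+\|A_\ell^{\pm1/2}\partial_sQ\|_H+\|A_\ell Q\|_H\le C .
\end{equation}
In particular, $1\le\|A_\ell^{1/2}Q\|_H\|A_\ell^{-1/2}Q\|_H\le C\ell\|Q\|_V$.

The fields $\ell Q(\ell\,\cdot)$ are profiles in $\cO/\ell$. They converge to $U/\|U\|_{L^2}$ in the sense of Lemma \ref{domain}. After rescaling, that lemma gives $c_1>0$ and $s_0$ such that
\[
\ip{B(Q,Q)}{n_\mu(A_\ell)Q}\ge c_1\ell^{-2}\qquad\text{for }s\ge s_0,\ \mu\in[0,\infty].
\]
By \eqref{bounds} and $|n_\mu(\xi)|\le\xi+1/\xi$, we also have $|\ip{\partial_sQ}{n_\mu(A_\ell)Q}|\le C_1$.

Given $\lambda$, put $\mu=\ell^2\lambda$ and $\vartheta=\mu/(1+\mu)\in[0,1]$. Then $F_\lambda$ is a positive multiple of
\[
F=(1+\mu)A_\ell(A_\ell+\mu)^{-1}=I-\vartheta\,n_\mu(A_\ell),
\]
where $F=A_\ell$ if $\mu=\infty$. Both $\partial_sQ$ and $B(Q,Q)$ are orthogonal to $Q$. Hence
\[
\ip{\kappa\ell^{-2}\partial_sQ+B(Q,Q)}{FQ}\le\vartheta\ell^{-2}(\kappa C_1-c_1).
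\]
This proves \eqref{fa} with $\kappa=c_1/C_1$.

Finally, $F\le I+A_\ell$ and $F^{-1}\le I+A_\ell^{-1}$. By \eqref{bounds}, $\ip{AQ}{FQ}\le C\ell^{-2}$ and $\ip Q{FQ}\ge\ip Q{F^{-1}Q}^{-1}\ge c$. This proves \eqref{fb} for large $\beta$.
\end{proof}

The last proof combines two known effects: vorticity becomes unbounded in the inviscid limit when the Euler flow slips along the wall \cite{K17}, and compactly supported flows generally spread instantly \cite{DS94}.

\begin{proof}[Proof of Proposition \ref{square}]
Fix $U=(U_1,U_2)\in\cV_\Pi$ with $\int U_1^2\ne\int U_2^2$. For large $n$, let $u_n$ be the solution with datum $n^2U(nx)\in\cV$. Both $\|u_n(0)\|_H^4$ and $\|u_n(0)\|_V^2$ are constant multiples of $n^4$. We claim that
\[
M_n=n^{-2}\sup_{t\le T}\|u_n(t)\|_V\to\infty .
\]
Given this, choose distinct $n_j$ with $M_{n_j}\ge2^j$. Let $u_0=u_{n_j}(0)$ with probability $2^{-j}n_j^{-4}$ for each $j\geq1$, and let $u_0=0$ otherwise. This datum has the required properties.

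Suppose that $M_n$ is bounded along a subsequence. The fields $v_n(t,x)=n^{-2}u_n(t/n^3,x/n)$ solve the Navier-Stokes equation in $n\cO$, with viscosity $\nu/n$ and datum $U$. They are bounded in $L^\infty(0,1;H^1(\R^2))$, and $\|v_n(t)\|_{L^2}\le\|U\|_{L^2}$. For each $\zeta\in\cV_\Pi$, the functions $\ip{v_n(t)}\zeta$ are uniformly Lipschitz in $t$. Along a further subsequence, $v_n(t)$ thus converges for every $t$, weakly in $H^1$ and strongly in $L^2_{\rm loc}$, to some $v(t)\in V_\Pi$. The limit satisfies
\begin{equation}\label{euler}
\ip{v(t)-U}\zeta=\int_0^t\!\!\int v\otimes v:\nabla\zeta\qquad\text{for }\zeta\in\cV_\Pi .
\end{equation}
Since $\|v(t)\|_{L^2}\le\|U\|_{L^2}$, we have $v(t)\to U$ in $L^2$, and hence in $L^4$, as $t\to0$.

For $\zeta=\nabla^\perp q$ and $\omega=\nabla\times v$, equation \eqref{euler} reads
\[
\int(\omega(t)-\omega(0))\,q=\int_0^t\!\!\int\omega\,v\cdot\nabla q .
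\]
Given $q\in C_c^\infty(\R^2)$, apply this to $q\,\rho(x_2/\delta)$, where $\rho$ is smooth, zero on $(-\infty,1]$ and one on $[2,\infty)$. By the Poincar\'e inequality in the strip, the term containing $\rho'$ is at most $C\int_0^t\int_{0<x_2<2\delta}|\nabla v|^2$. This tends to zero with $\delta$. So \eqref{euler} holds for all $\zeta\in\cV_{\R^2}$, and by density for all $\zeta\in V_{\R^2}$.

Dividing by $t$ and letting $t\to0$, we find that $(v(t)-U)/t$ converges in distributions on $\R^2$ to $-U\cdot\nabla U-\nabla p$, where $p=(-\Delta)^{-1}\sum_{i,j}\partial_i\partial_j(U_iU_j)$. Hence $p$ is constant on $\{x_2<0\}$. But expanding the Newtonian kernel gives
\[
p(0,x_2)=\frac1{2\pi x_2^2}\int(U_2^2-U_1^2)+O(|x_2|^{-3})\qquad\text{as }x_2\to-\infty .
\]
This contradiction proves the claim.
\end{proof}

\begin{thebibliography}{KNV07}

\bibitem[A03]{A03} Y. Ameur, \emph{The Calder\'on problem for Hilbert couples}, Ark. Mat. 41 (2003), 203--231.

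\bibitem[A14]{A14} Y. Ameur, \emph{Interpolation between Hilbert spaces}, arXiv:1401.6090.

\bibitem[CF88]{CF88} P. Constantin and C. Foias, \emph{Navier-Stokes Equations}, University of Chicago Press, 1988.

\bibitem[DS94]{DS94} S. Yu. Dobrokhotov and A. I. Shafarevich, \emph{Some integral identities and remarks on the decay at infinity of the solutions to the Navier-Stokes equations in the entire space}, Russian J. Math. Phys. 2 (1994), 133--135.

\bibitem[F53]{F53} R. Fj\o rtoft, \emph{On the changes in the spectral distribution of kinetic energy for twodimensional, nondivergent flow}, Tellus 5 (1953), 225--230.

\bibitem[G26]{G26} F. Gazzola, \emph{Finite-time blow-up for the forced 2D Navier-Stokes equations}, arXiv:2608.18802.

\bibitem[GZ09]{GZ09} N. Glatt-Holtz and M. Ziane, \emph{Strong pathwise solutions of the stochastic Navier-Stokes system}, Adv. Differential Equations 14 (2009), 567--600.

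\bibitem[K17]{K17} J. P. Kelliher, \emph{Observations on the vanishing viscosity limit}, Trans. Amer. Math. Soc. 369 (2017), 2003--2027.

\bibitem[KNV07]{KNV07} A. Kiselev, F. Nazarov and A. Volberg, \emph{Global well-posedness for the critical 2D dissipative quasi-geostrophic equation}, Invent. Math. 167 (2007), 445--453.

\bibitem[KUZ]{KUZ} I. Kukavica, K. U\u{g}urlu and M. Ziane, \emph{On the Galerkin approximation and strong norm bounds for the stochastic Navier-Stokes equations with multiplicative noise}, arXiv:1806.01498.

\bibitem[KV]{KV} I. Kukavica and V. Vicol, \emph{On moments for strong solutions of the 2D stochastic Navier-Stokes equations in a bounded domain}, Asymptot. Anal. 90 (2014), 189--206.

\bibitem[L69]{L69} O. A. Ladyzhenskaya, \emph{The Mathematical Theory of Viscous Incompressible Flow}, 2nd ed., Gordon and Breach, 1969.

\bibitem[L02]{L02} H. Lisei, \emph{Existence of optimal and $\varepsilon$-optimal controls for the stochastic Navier-Stokes equation}, Nonlinear Anal. 51 (2002), 95--118.

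\bibitem[MS99]{MS99} J. C. Mattingly and Ya. G. Sinai, \emph{An elementary proof of the existence and uniqueness theorem for the Navier-Stokes equations}, Commun. Contemp. Math. 1 (1999), 497--516.

\bibitem[PS16]{PS16} B. Protas and A. Sliwiak, \emph{Extreme growth of enstrophy on 2D bounded domains}, Bull. Amer. Phys. Soc. 61 (2016), no. 20, abstract E3.00004.

\bibitem[S01]{S01} H. Sohr, \emph{The Navier-Stokes Equations: An Elementary Functional Analytic Approach}, Birkh\"auser, 2001.

\bibitem[T16]{T16} T. Tao, \emph{Finite time blowup for an averaged three-dimensional Navier-Stokes equation}, J. Amer. Math. Soc. 29 (2016), 601--674.

\bibitem[U15]{U15} K. U\u{g}urlu, \emph{Continuity of cost functional and optimal feedback controls for the stochastic Navier Stokes equation in 2D}, arXiv:1510.01042.

\end{thebibliography}

\end{document}
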